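\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\nb}{nb}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Near-$\sqrt d$ Certified Robustness for Robustly Classifiable Images from Bounded-Width Convolutional Generators via Multiscale Partition Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
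Randomized Smoothing (RS) certifies an $\ell_2$ radius about $\sqrt d$ times smaller than the norm of the noise it adds to a $d$-pixel image. Dual Randomized Smoothing (DRS) reduces this loss by a constant factor, on the premise that half of an image is enough to classify it. This paper proves a much stronger form of that premise for images from multiscale convolutional generators with independent latents, a fixed kernel size and a fixed number of bits per site. The weights are arbitrary, and the images may have entropy $\Theta(d)$. For fixed $\eps,\delta>0$ and large $d$, we construct a random partition into sub-images of about $d^{\eps}$ pixels that does not depend on the weights. For any classifier $f$, smoothing on this partition reproduces $f$ and certifies radius $d^{1/2-\eps}$ wherever $f$ is robust at radius $\delta\sqrt d$, apart from a set of images of arbitrarily small probability. The exponent $1/2$ is the largest possible. On some of these tasks, Gaussian RS with $N$ samples cannot certify more than $d^{\eps}\sqrt{2\ln N}$ at accuracy $7/8$, for any noise level and base classifier. The results are asymptotic in $d$, and the sub-classifiers are not claimed to be computationally efficient.
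\end{abstract}

\section{Introduction}

Small perturbations can change the predictions of accurate image classifiers \citep{szegedy}. A certified defense answers this threat by returning, with each prediction, a radius within which the prediction cannot change. Randomized Smoothing (RS) obtains such a radius for any base classifier by voting over noisy copies of the input \citep{lecuyer,cohen}.

RS scales poorly with the number of pixels $d$. A change of fixed visibility has $\ell_2$ norm proportional to $\sqrt d$, whereas the radius that RS certifies is a small multiple of the noise level of one pixel. To reach the scale $\sqrt d$, the noise must far exceed the range of the pixels. This is the curse of dimensionality \citep{blum,kumar,yang,wu}.

\citet{xia} propose Dual Randomized Smoothing (DRS), which smooths two down-sampled halves of the image separately. If each half can be classified as confidently as the whole, the radius grows by $\sqrt2$. Their appendix considers $k$ parts, for which a gain of order $\sqrt k$ is easy to obtain (Proposition~\ref{prop:cert}). To remove the polynomial loss in this way, however, one needs $k=d^{1-o(1)}$, so that a sub-image with $d^{o(1)}$ pixels must still reveal the label. Whether splitting can overcome the curse is therefore a question about the redundancy of images.

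We answer this question for convolutional generators of fixed width, which add fresh randomness at every position of every resolution. Their outputs need not be smooth or compressible, so a small sub-image cannot in general be used to reconstruct the image. We show that it nevertheless determines every \emph{robust} label, provided that its pixels are chosen at several scales. We call the resulting defense Multiscale Partition Smoothing (MPS). For a fixed generator architecture, fixed $\eps,\delta>0$ and large $d$, our contributions are as follows.
\begin{itemize}
\item We construct a random partition into sub-images of about $d^\eps$ pixels, independent of the generator's weights, such that a typical sub-image approximately determines any given Lipschitz function of the image (Theorem~\ref{thm:red}).
\item We deduce that true robustness at radius $\delta\sqrt d$ can be converted into certified robustness at radius $d^{1/2-\eps}$ with an arbitrarily small loss of accuracy (Theorem~\ref{thm:main}). At the cost of a constant factor in the error, $O(d^\eps\log^2 d)$ labeled examples suffice to learn the sub-classifiers (Corollary~\ref{cor:learn}).
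\item We exhibit tasks in this model on which MPS beats Gaussian RS with polynomially many samples by almost the whole factor $\sqrt d$. We also show that no fixed power of $\log d$ can replace $d^\eps$ (Theorem~\ref{thm:lim}).
\end{itemize}

\section{Related Work}

\textbf{Randomized smoothing in high dimension.} \citet[Appendix G]{cohen} observe that average pooling lets the noise grow with the resolution, and \citet{pfrommer} smooth after a projection. Both require the label to survive a linear reduction of dimension. \citet{li} obtain a radius $\Omega(\sqrt d)$ when the base classifier is almost surely correct on a whole ball of noise, a condition that finitely many samples cannot verify. Our assumptions serve only to show that the radius is large. The certificate itself is valid for every input.

\textbf{Defenses based on sub-images.} Voting over subsets of pixels is used against sparse attacks by \citet{levine} and \citet{hammoudeh}. \citet{yatsura} inpaint masked images before applying a fixed model, much as denoised smoothing removes noise first \citep{salman}. We use both ideas. Our contribution is the choice of the subsets and the proof that they retain the label. We know of no earlier guarantee of this kind for convolutional generators with arbitrary weights.

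\textbf{Hierarchical models.} Markov models on trees are a standard abstraction of hierarchical data \citep{mossel,cagnetta}. \citet{koehler} give tree models whose root can be recovered under a constant rate of random noise, although it is independent of every set of $d^{c}$ leaves for some $c>0$. Our theorem shows that, on quadtrees, tolerance to a constant rate of \emph{adversarial} noise excludes this behavior. It also allows overlapping kernels, for which there is no tree structure. In property testing, \citet{newman} and \citet{fischer} show that few queries suffice for bounded-width read-once branching programs and Boolean read-once formulas. The latter paper also gives a nonadaptive lower bound linear in the depth over larger alphabets, and Theorem~\ref{thm:lim}(b) is in its spirit.

\textbf{Proof techniques.} We use the pinning argument of \citet{montanari} and \citet{raghavendra}, the collision argument behind the bound of \citet{plotkin}, and the shifting of levels of \citet{baker}. Our sampling pattern combines many cheap estimates with few expensive ones, as multilevel Monte Carlo does \citep{giles}.

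\section{Preliminary}

\subsection{Randomized Smoothing and the Curse of Dimensionality}

Let $\cY$ be a finite set of labels, let $\xi\sim\mathcal N(0,\sigma^2I)$, and put $p_y(x)=\Pr(f(x+\xi)=y)$. The procedure of \citet{cohen} uses $N$ samples to compute a lower confidence bound $\underline p$ for $p_y(x)$ with failure probability $\alpha\le1/2$. It returns the radius $\sigma\Phi^{-1}(\underline p)$, where $\Phi$ is the Gaussian distribution function. Always $\underline p\le\alpha^{1/N}\le1-1/(2N)$. So when the confidence bound is valid, the radius is at most
\begin{equation}\label{eq:rs}
R_{\rm RS}(x,y)=\sigma\Phi^{-1}\big(\min\{p_y(x),\alpha^{1/N}\}\big)\le\sigma\sqrt{2\ln N},
\end{equation}
although the noise has norm about $\sigma\sqrt d$.

Now partition the pixels into sets $P_1,\dots,P_k$. Write $x^i$ for the restriction of $x$ to $P_i$, and let $f^i$ be a deterministic or random classifier of $x^i$. Following \citet{xia}, define
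\begin{equation}\label{eq:g}
\bar p_y(x)=\frac1k\sum_{i=1}^k\Pr\big(f^i(x^i+\xi^i)=y\big),\qquad g(x)=\arg\max_{y}\bar p_y(x).
\end{equation}

\begin{proposition}\label{prop:cert}
If $\bar p_y(x)\ge p>1/2$, then $g(x')=y$ whenever $\|x'-x\|_2<\sigma\sqrt{2\pi k}\,(p-1/2)$.
\end{proposition}
\begin{proof}
By the total variation distance between two Gaussians, the $i$-th probability in \eqref{eq:g} changes by at most $\|x'^i-x^i\|_2/(\sigma\sqrt{2\pi})$. The sum of these norms is at most $\sqrt k\,\|x'-x\|_2$. Hence $\bar p_y(x')>1/2$.
\end{proof}

\subsection{Convolutional Generators}

Let $d=4^L$ and arrange the pixels on a $2^L\times2^L$ torus. For $0\le j\le L$, the \emph{cells of level $j$} are the $4^j$ dyadic squares of side $2^{L-j}$, so the cells of level $L$ are the pixels. For a cell $v$, let $\nb_\rho(v)$ be the cells of the same level at most $\rho$ steps away along each axis. Let $v^-$ be the cell of the previous level that contains $v$. Fix integers $q\ge2$ and $r\ge1$, and put $\Sigma=\{0,\frac1{q-1},\dots,1\}$.

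\begin{definition}
A \emph{$(q,r)$-generator} assigns to each cell $v$ a latent $z_v\in\Sigma$ and a feature $h_v\in\Sigma$. The latents are independent and have arbitrary laws. At level $0$ we have $h_v=z_v$, and at the other levels
\[
h_v=\varphi_v\big((h_w)_{w\in\nb_r(v^-)},\ (z_w)_{w\in\nb_r(v)}\big)
\]
for arbitrary functions $\varphi_v$. The image $X\in\Sigma^d$ consists of the features of level $L$.
\end{definition}

One feature encodes all channels at a position, and $\varphi_v$ encodes all layers at one resolution. The definition thus covers quantized networks of bounded width that alternate up-sampling, convolutions, pointwise nonlinearities and noise injection, with boundedly many layers per resolution. It requires neither weight sharing nor a Lipschitz bound.

We write $X_U$ for the restriction of $X$ to a pixel set $U$. Images on $U$ are compared by the fraction of pixels in which they differ. \emph{Lipschitz} means $1$-Lipschitz for this distance, and $W$ is the corresponding Wasserstein distance. We use three standard properties of $W$. It is jointly convex. It satisfies $W(\mu,\nu)=\max_F(\mu(F)-\nu(F))$ over Lipschitz $F$. For blocks of equal size, $W(\bigotimes_i\mu_i,\bigotimes_i\nu_i)\le\avg_iW(\mu_i,\nu_i)$, where $\avg$ is the uniform average.

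\section{Certified Robustness via Multiscale Partition Smoothing}

Call $x$ \emph{$\delta$-robust} for $f:[0,1]^d\to\cY$ if $f$ is constant on the points of $[0,1]^d$ within $\ell_2$ distance $\delta\sqrt d$ of $x$. Given $f$, a generator and a partition, MPS is the classifier \eqref{eq:g} with $\sigma=1/(q\ln d)$ and the following sub-classifiers. The classifier $f^i$ rounds each entry of its input to the nearest element of $\Sigma$. It then draws an image $X'$ from the generator conditioned on having these values on $P_i$, and returns $f(X')$. If the values have probability zero, it returns a fixed label.

\begin{theorem}\label{thm:main}
Fix $q,r$ and $\eps,\delta,\gamma\in(0,1)$. For all sufficiently large $d=4^L$, there is a random partition into sub-images of at most $\lceil d^\eps\rceil$ pixels, whose law depends only on these parameters and $d$, with the following property. For every $(q,r)$-generator and every classifier $f$, with probability at least $1-\gamma$ over the partition,
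\[
\Pr_X\big(X\text{ is $\delta$-robust for $f$ and }\bar p_{f(X)}(X)<0.99\big)\le\gamma .
\]
Moreover, $\bar p_y(x)\ge0.9$ certifies the label $y$ at $x$ with $\ell_2$ radius at least $d^{1/2-\eps}$.
\end{theorem}

Thus the certified accuracy of MPS at radius $d^{1/2-\eps}$ is at least the true robust accuracy of $f$ at radius $\delta\sqrt d$, minus $\gamma$. The cube has diameter $\sqrt d$, so the exponent $1/2$ cannot be increased. The corresponding $\ell_\infty$ radius is $d^{-\eps}$. Theorem~\ref{thm:main} rests on the following statement about spatial redundancy, which involves no classifier.

\begin{theorem}\label{thm:red}
Fix $q,r$ and $\eps,\gamma\in(0,1)$. For all sufficiently large $d=4^L$, there is a random partition into $k=\lceil d^{1-\eps}\rceil$ sets $P_i$ of at most $\lceil d^\eps\rceil$ pixels, whose law depends only on these parameters and $d$, such that for every $(q,r)$-generator and every Lipschitz $F$,
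\[
\E_{P}\ \avg_{i}\ \E\Var\big(F(X)\mid X_{P_i}\big)\le\gamma .
\]
\end{theorem}

The inpainted image $X'$ may be at distance $\Theta(\sqrt d)$ from $X$, far outside the ball on which $f$ is known to be constant. Theorem~\ref{thm:red} says that a given Lipschitz function still can hardly tell them apart.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $A\subseteq\cY$ and $x\in\Sigma^d$, let $F_A(x)$ be the least fraction of pixels that must be changed to reach an image of $\Sigma^d$ with label in $A$. Put $F_A=1$ if there is no such image. This function is Lipschitz.

Let $X,X'$ be conditionally independent copies given some random variable $V$, and choose $A$ uniformly. Suppose that $X$ is $\delta$-robust and $f(X')\ne f(X)$. With probability $1/4$, the set $A$ contains $f(X')$ but not $f(X)$. In that case $F_A(X')=0$ and $F_A(X)\ge\delta^2$, because changing a fraction $\delta^2$ of the pixels moves an image by at most $\delta\sqrt d$. Since $\E(F_A(X)-F_A(X'))^2=2\E\Var(F_A(X)\mid V)$, we get
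\begin{equation}\label{eq:label}
\Pr\big(X\text{ is $\delta$-robust},\ f(X')\ne f(X)\big)\le\frac8{\delta^4}\,\E_A\,\E\Var(F_A(X)\mid V).
\end{equation}

Apply Theorem~\ref{thm:red} with error $\delta^4\gamma^2/1600$, and take $V=X_{P_i}$. Rounding removes the Gaussian noise except with probability $2d\,e^{-(\ln d)^2/8}=o(1)$. For large $d$ it follows that
\[
\E_P\,\E_X\big[\one\{X\text{ is $\delta$-robust}\}\,(1-\bar p_{f(X)}(X))\big]\le\gamma^2/100 .
\]
Two applications of Markov's inequality give the first claim. For the second, Proposition~\ref{prop:cert} with $p=0.9$ gives a radius larger than $\sigma\sqrt k\ge d^{1/2-\eps/2}/(q\ln d)\ge d^{1/2-\eps}$.
\end{proof}

\subsection{Construction of the Sub-Images}\label{sec:constr}

Let $T$ be a large constant, and put $B=\lfloor L/T\rfloor$, $K=T^2$ and $\bar s=\lfloor\eps T/2\rfloor$. Choose $j_0$ uniformly from $\{0,\dots,B-1\}$, and select the levels
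\[
j_t=j_0+tB\quad(0\le t<T),\qquad j_T=L .
\]
Cells of level $j_t$ have \emph{depth} $t$. The \emph{children} of such a cell are its subcells of depth $t+1$.

For each cell $v$ of depth less than $T$ and each $s\ge1$, independently draw a list $A_v^s$ as follows. Its length is uniform in $\{1,\dots,K\}$, and its entries are independent uniform children of $v$. Put $S_v^0=\emptyset$ for all cells, and $S_p^s=\{p\}$ for pixels $p$ and $s\ge1$. Define
\begin{equation}\label{eq:view}
S_v^s=\bigcup_{u\text{ child of }v}S_u^{s-1}\ \cup\ \bigcup_{u\in A_v^s}S_u^s,\qquad S^s=\bigcup_{v\text{ of depth }0}S_v^s .
\end{equation}
We call $s$ the \emph{order}. A sample of order $s$ looks at all children at order $s-1$ and at a few children at order $s$. Induction from the pixels upward gives
\begin{equation}\label{eq:nest}
S_v^s\subseteq\bigcup_{u\text{ child of }v}S_u^s\subseteq S_v^{s+1}.
\end{equation}
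The sub-images will be built from independent copies of $S=S^{\bar s}$.

\subsection{Analysis of the Spatial Redundancy}

The proof has three steps. First, at most levels the overlap between kernels is nearly invisible to Lipschitz functions. Second, at such levels a cell is summarized by a point of a metric space of bounded size, and the distance at a cell is essentially at most the average distance at its children. Third, a few children fail to reveal what all children reveal only to the extent that they carry fresh randomness. Fresh randomness increases the average distance between independent images, and this distance is at most one. The three lemmas are proved in Appendices~\ref{app:dec}--\ref{app:area}.

For a cell $v$ of level less than $L$, its \emph{context} is $c_v=(h_w)_{w\in\nb_{2r}(v)}$. For a pixel, put $c_p=X_p$. A context takes at most $Q=q^{(4r+1)^2}$ values, and we consider only values of positive probability. Fix an integer $\ell\ge1$. For $v$ of level $j$, and for a union $U$ of cells of level $j$, define
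\[
\Pi_v^a=\bigotimes_{u}\law(X_u\mid c_v=a),\qquad \Pi_{U,j}=\bigotimes_{v\subseteq U}\Pi_v^{c_v},
\]
where $u$ ranges over the subcells of $v$ of level $\min\{j+\ell,L\}$.

\begin{lemma}\label{lem:dec}
There are numbers $\eta_v\ge0$, zero for pixels, such that for every union $U$ of cells $v$ of level $j$ and every Lipschitz $F$ on $\Sigma^U$,
\begin{equation}\label{eq:dec}
\E\big|F(X_U)-\Pi_{U,j}(F)\big|\le\avg_{v\subseteq U}\eta_v .
\end{equation}
Their averages $\bar\eta_j$ over level $j$ satisfy, for a constant $Q_\ell$ depending only on $q,r,\ell$,
\begin{equation}\label{eq:eta}
\frac1L\sum_{j=0}^{L}\bar\eta_j\le37r\,2^{-\ell}+2\sqrt{2\ell Q_\ell/L}+2\ell/L .
\end{equation}
\end{lemma}

The lemma achieves any desired precision without enlarging the contexts. This matters below, because the precision must be small compared with $1/T$, while $T$ must be large compared with $Q$.

Now fix $j_0$. Define the pseudometric $D_v(a,a')=W(\Pi_v^a,\Pi_v^{a'})\le1$.

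\begin{lemma}\label{lem:metric}
For the cells $v$ of depth less than $T$ there are random variables $e_v\ge0$ such that any two possible outcomes of the generator, the second marked by primes, satisfy
\begin{equation}\label{eq:sub}
D_v(c_v,c_v')\le\avg_{u\text{ child of }v}D_u(c_u,c_u')+e_v+e_v' .
\end{equation}
The total error $\cE=\sum_{t<T}\avg_{v\text{ of depth }t}\E e_v$ is at most $2Q^2\sum_{t<T}\bar\eta_{j_t}$.
\end{lemma}

For a fixed pixel set $U$, let $\err_v(U)=\E D_v(c_v,c_v')$, where the two outcomes are conditionally independent copies given $X_U$.

\begin{lemma}\label{lem:area}
With the expectation taken over the lists,
\[
\avg_{1\le s\le\bar s}\ \avg_{v\text{ of depth }0}\E\,\err_v(S^s)\le2\cE+\frac{2Q^{5/2}\sqrt{T(1+2\cE)}}{\bar s}+\frac{4Q^3T}{K}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
We first show that $T$ can be chosen so that, for large $d$, every pixel $p$, every generator and every Lipschitz $F$,
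\begin{equation}\label{eq:one}
|S|\le d^\eps,\qquad \Pr(p\in S)\le d^{\eps-1},\qquad \E_S\,\E\Var(F(X)\mid X_S)\le\gamma .
\end{equation}

Let $X,X'$ be conditionally independent copies given $X_U$. Since $|F(X)-F(X')|\le1$, applying \eqref{eq:dec} to the whole image at level $j_0$ gives
\[
\E\Var(F(X)\mid X_U)\le\tfrac12\E|F(X)-F(X')|\le\bar\eta_{j_0}+\tfrac12\avg_{v\text{ of depth }0}\err_v(U).
\]
The left side does not increase when $U$ grows, and $S^s\subseteq S$ for $s\le\bar s$. By Lemma~\ref{lem:area}, the last quantity in \eqref{eq:one} is therefore at most
\begin{equation}\label{eq:total}
\E_{j_0}\Big[\bar\eta_{j_0}+\cE+Q^{5/2}\sqrt{T(1+2\cE)}/\bar s+2Q^3/T\Big].
\end{equation}
Choose $T$ so that $Q^{5/2}\sqrt{3T}/\bar s+2Q^3/T\le\gamma/2$. Each level below $L$ is selected with probability at most $1/B\le2T/L$. Hence
\[
\E_{j_0}[\bar\eta_{j_0}+\cE]\le(1+2Q^2)\,\frac{2T}L\sum_j\bar\eta_j .
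\]
By \eqref{eq:eta}, this is at most $\gamma/2$ if we choose first $\ell$ and then $L$ large enough. These choices do not depend on the generator. By Jensen's inequality, \eqref{eq:total} is at most $\gamma$.

The number of children of a cell and the number of cells of depth $0$ are at most $C=4^{B+T}$. Induction on \eqref{eq:view} gives $|S_v^s|\le(2K)^{T-t}C^{s-1}$ at depth $t$. Thus $|S|\le(2K)^TC^{\bar s}=O(d^{\eps/2})$. Given $j_0$, the law of $S$ is invariant under permutations of the cells of depth $0$ and of the children of any cell. So all pixels are equally likely to lie in $S$, which completes \eqref{eq:one}.

Now use \eqref{eq:one} with $\eps/3$ and $\gamma/2$, and draw independent copies $S_1,\dots,S_k$. The probability that $S_i$ meets another copy is at most $k\,d^{2\eps/3-1}=o(1)$. Put into $P_i$ the pixels of $S_i$ that lie in no earlier copy. Distribute the remaining pixels so that every part has $\lfloor d/k\rfloor$ or $\lceil d/k\rceil$ pixels. Then $P_i\supseteq S_i$ with probability $1-o(1)$. All variances are at most one, so the theorem follows.
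\end{proof}

\subsection{Implementation and Learning}

Algorithm~\ref{alg} adapts the certification procedure of \citet{cohen}. Each vote has law $\bar p(x)$. By Proposition~\ref{prop:cert}, the algorithm returns a false certificate with probability at most $\alpha$ on any $x\in\mathbb R^d$. If $\bar p_y(x)\ge0.99$, Hoeffding's inequality shows that $N=O(\log(1/\alpha))$ gives $\hat y=y$ and $\underline p\ge0.9$ with probability at least $1-\alpha$. Certification then evaluates $f$ only $O(\log(1/\alpha))$ times and reads $O(d^\eps\log(1/\alpha))$ pixels of $x$.

\begin{algorithm}[ht]
\caption{Prediction and certification with MPS}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} image $x$, fixed partition, sub-classifiers $f^i$, and parameters $\sigma,N,\alpha$
\STATE Draw $2N$ independent votes $f^i(x^i+\xi^i)$, each with a uniform $i$ and fresh noise
\STATE $\hat y\leftarrow$ the most frequent label among the first $N$ votes
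\STATE $\underline p\leftarrow$ (frequency of $\hat y$ among the last $N$ votes) $-\sqrt{\ln(1/\alpha)/(2N)}$
\STATE \textbf{if} $\underline p>1/2$ \textbf{return} $\hat y$ and radius $\sigma\sqrt{2\pi k}\,(\underline p-1/2)$, \textbf{else return} ABSTAIN
\end{algorithmic}
\end{algorithm}

The sub-classifiers can also be learned without access to $f$ or to the generator, although the generator has $\Theta(d)$ parameters. The proof is in Appendix~\ref{app:learn}.

\begin{corollary}\label{cor:learn}
Fix $q,r,\cY$ and $\eps,\delta,\gamma\in(0,1)$, and let $d$ be large. Let $(X,y)$ be a labeled image with $X$ from an unknown $(q,r)$-generator. Suppose that for some $f$, with probability at least $1-\beta$, the image $X$ is $\delta$-robust and $f(X)=y$. Then a learner with $O(d^\eps\log^2d)$ labeled examples and unrestricted running time finds, with probability at least $1-\gamma$, a classifier of the form \eqref{eq:g} whose certified accuracy at radius $d^{1/2-\eps}$ is at least $1-8\beta-\gamma$.
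\end{corollary}

\section{Comparison with Randomized Smoothing}

For $J\subseteq\{1,\dots,L\}$ with $|J|=n$, define a $(2,1)$-generator $G_J$. Its feature at level $0$ is a uniform bit $y$, which is the label. At levels outside $J$, each cell $v$ copies the bit of $v^-$. At levels in $J$, the four subcells of each cell of the previous level receive uniform bits whose sum modulo $2$ is the bit of that cell.

Images with different labels differ in at least $4^{-n}d$ pixels. So the classifier that returns the label of the nearest generated image is correct and $(2^{-n}/3)$-robust on every generated image, and Theorem~\ref{thm:main} applies to it.

\begin{theorem}\label{thm:lim}
Fix $n\ge1$, put $M=4^n$, and let $d$ be sufficiently large.
\begin{enumerate}
\item[(a)] Let $J$ consist of the last $n$ levels. For every base classifier, every $\sigma>0$, every $N\ge2$ and every $\alpha\le1/2$,
\[
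\Pr\big(R_{\rm RS}(X,y)>d^{1/M}\sqrt{2\ln N}\big)<7/8 .
\]
\item[(b)] For every pixel set $P$, the sub-image $X_P$ is independent of $y$ for all but at most $|P|$ of the $\binom Ln$ choices of $J$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lim}. If $4^{-n}\le\eps$, part (a) limits RS to $d^\eps\sqrt{2\ln N}$ on a task where MPS certifies $d^{1/2-\eps}$. On this task each diagonal sub-image of \citet{xia} is independent of the label, since it omits part of every block of $M$ pixels. So the choice of partition is essential.

Part (b) shows that no single bound $(\log d)^C$ on the size of the parts works for all $\gamma$ in Theorem~\ref{thm:red}. Indeed, take $n>C$. For any random partition with such parts, there is a $J$ for which an expected fraction $1-o(1)$ of the parts is independent of $y$. On those parts, the fraction of pixels that must be changed to reach class $1$ has conditional variance at least $16^{-n}/4$.

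\section{Conclusion}

For convolutional generators with independent latents, a fixed kernel size and a fixed number of bits per site, robust labels are highly redundant. A predefined multiscale partition therefore turns robustness at radius $\delta\sqrt d$ into a certificate of radius $d^{1/2-\eps}$, even on tasks where RS fails.

The result concerns growth with the resolution. Our proof needs resolutions far beyond those of real images, and we make no experimental claim. We have not shown that the sub-classifiers can be evaluated or learned in polynomial time. It also remains open whether $(\log d)^C$ pixels suffice when $C$ may depend on $q$, $r$ and the precision.

\appendix
\section{Appendix}

We use the following consequence of Cauchy--Schwarz twice. If $p$ is a probability distribution on at most $m$ values and $0\le x_a\le1$, then
\begin{equation}\label{eq:col}
\sum_ap(a)x_a\le\Big(m\sum_ap(a)^2x_a\Big)^{1/2}.
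\end{equation}

\subsection{Proof of Lemma~\ref{lem:dec}}\label{app:dec}

\textbf{Locality.} The \emph{footprint} of a latent $z_w$ is the union of the cells in $\nb_{3r}(w)$. The features on $\nb_{2r}(v)$ are determined by the features on $\nb_{2r}(v^-)$ and the latents on $\nb_{3r}(v)$. By induction we obtain:
\begin{quote}
$(*)$ If a pixel $p$ lies in a cell $v$ of level $j$, then $X_p$ is a function of $c_v$ and of the latents of levels greater than $j$ whose footprints contain $p$.
\end{quote}

Let $\cW_j$ consist of all latents of levels at most $j$, together with all latents whose footprint is not contained in one cell of level $j$. Then $\cW_j\subseteq\cW_{j+1}$. By $(*)$, the sub-images $X_v$ of the cells of level $j$ are independent given $\cW_j$. For such a cell, put $\mu_v=\law(X_v\mid\cW_j)$.

\textbf{Proof of \eqref{eq:dec}.} At level $L$ the left side is zero. At the levels with $j<\ell$ or $L-\ell<j<L$, of which there are at most $2\ell$, take $\eta_v=1$.

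From now on let $\ell\le j\le L-\ell$. The letters $w$, $v$ and $u$ denote cells of levels $j-\ell$, $j$ and $j+\ell$ respectively. For $u\subseteq v$, put $\nu_u=\law(X_u\mid c_v)$ and
\[
\eta_v=2^{-\ell}+\avg_{u\subseteq v}\E W(\mu_u,\nu_u).
\]
Given $\cW_{j+\ell}$, the image $X_U$ consists of at least $4^\ell$ independent blocks of equal size. The Efron--Stein inequality gives $\E|F(X_U)-(\bigotimes_u\mu_u)(F)|\le2^{-\ell}$. Also $\Pi_{U,j}=\bigotimes_u\nu_u$, so the product property of $W$ gives \eqref{eq:dec}.

\textbf{A monotone quantity.} Mark an independent run of the generator by primes. Let $\Psi_i\in[0,1]$ be the average of $\E W(\mu,\mu')$ over the cells of level $i$. Put
\[
\Delta_w=\E\Big[\avg_{u\subseteq w}W(\mu_u,\mu_u')\ \Big|\ \cW_{j-\ell},\cW_{j-\ell}'\Big]-W(\mu_w,\mu_w').
\]
We have $\mu_w=\E[\bigotimes_{u\subseteq w}\mu_u\mid\cW_{j-\ell}]$. Convexity and the product property therefore give $\Delta_w\ge0$. Moreover $\avg_w\E\Delta_w=\Psi_{j+\ell}-\Psi_{j-\ell}$.

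\textbf{Collisions.} Fix $w$. Call $v\subseteq w$, and all its subcells, \emph{inner} if all cells of $\nb_{3r}(v)$ lie in $w$. The fraction of $w$ that is not inner is at most $b=12r\,2^{-\ell}$. If a latent has level greater than $j$ and its footprint meets $v$, then this footprint lies in the union of $\nb_{3r}(v)$. For inner $v$, such a latent is therefore not in $\cW_{j-\ell}$.

Let $\tau$ consist of $c_w$ and of those latents in $\cW_{j-\ell}$ that have levels in $(j-\ell,j]$ and footprints meeting $w$. It takes at most $Q_\ell$ values, where $Q_\ell$ depends only on $q,r,\ell$. By $(*)$, the inner pixels are a function of $\tau$ and of latents outside $\cW_{j-\ell}$. This has two consequences.

First, if $\tau=\tau'$, then $W(\mu_w,\mu_w')\le b$. To see this, couple the two laws by using the same latents outside $\cW_{j-\ell}$. Second, for inner $u$, the conditional law of the random measure $\mu_u$ given $\cW_{j-\ell}$ depends only on $\tau$. Hence on the event $\tau=\tau'=a$ we have $\Delta_w\ge(\Theta(a)-b)_+$, where
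\[
\Theta(a)=\avg_{u\subseteq w}\one\{u\text{ inner}\}\ \E[W(\mu_u,\mu_u')\mid\tau=\tau'=a].
\]
This event has probability $\Pr(\tau=a)^2$, and $\Delta_w\ge0$ always. So \eqref{eq:col} gives
\begin{equation}\label{eq:theta}
\E\Theta(\tau)\le b+\sqrt{Q_\ell\,\E\Delta_w}.
\end{equation}

\textbf{Proof of \eqref{eq:eta}.} Put $m_u=\E[\mu_u\mid\tau]$. By convexity,
\[
\avg_{u\subseteq w}\one\{u\text{ inner}\}\ \E W(\mu_u,m_u)\le\E\Theta(\tau).
\]
Let $\mathcal Z$ consist of the latents of levels at most $j$. It determines $\tau$, and hence $m_u$. By $(*)$, $\nu_u=\law(X_u\mid\mathcal Z)=\E[\mu_u\mid\mathcal Z]$. Convexity now gives $\E W(\nu_u,m_u)\le\E W(\mu_u,m_u)$. By the triangle inequality and \eqref{eq:theta},
\[
\avg_{u\subseteq w}\E W(\mu_u,\nu_u)\le b+2\E\Theta(\tau)\le3b+2\sqrt{Q_\ell\,\E\Delta_w}.
\]
Averaging over $w$ gives $\bar\eta_j\le37r\,2^{-\ell}+2\sqrt{Q_\ell(\Psi_{j+\ell}-\Psi_{j-\ell})}$. The sum of $\Psi_{j+\ell}-\Psi_{j-\ell}$ over $j$ telescopes and is at most $2\ell$. Cauchy--Schwarz gives \eqref{eq:eta}.\qed

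\subsection{Proof of Lemma~\ref{lem:metric}}

Let $v$ have depth $t$. For each pair of contexts $a,a'$, choose a Lipschitz function $F_{aa'}$ on $\Sigma^v$ with $D_v(a,a')=\Pi_v^a(F_{aa'})-\Pi_v^{a'}(F_{aa'})$. Put
\[
e_v=\max_{a,a'}\big|\Pi_{v,j_t}(F_{aa'})-\Pi_{v,j_{t+1}}(F_{aa'})\big|.
\]
Given two outcomes, take $F=F_{c_vc_v'}$. Since $\Pi_{v,j_t}=\Pi_v^{c_v}$,
\[
D_v(c_v,c_v')\le\Pi_{v,j_{t+1}}(F)-\Pi_{v,j_{t+1}}'(F)+e_v+e_v' .
\]
The product property of $W$ gives \eqref{eq:sub}. For each of the at most $Q^2$ functions, compare both terms in $e_v$ with $F_{aa'}(X_v)$ and use \eqref{eq:dec}. This gives $\E e_v\le Q^2(\eta_v+\avg_{u\text{ child of }v}\eta_u)$. Average over $v$ and sum over $t$, recalling that $\bar\eta_L=0$.\qed

\subsection{Proof of Lemma~\ref{lem:area}}\label{app:area}

Throughout this subsection, $u$ denotes a child of $v$.

\textbf{Step 1: there is little fresh randomness.} For two independent runs, put
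\[
I_v(a)=\E\big[\avg_uD_u(c_u,c_u')\mid c_v=c_v'=a\big],\qquad I_t=\avg_{v\text{ of depth }t}\E I_v(c_v).
\]
Let $\Gamma_v\ge0$ be the right side of \eqref{eq:sub} minus its left side. If $c_v=c_v'$, then $\Gamma_v\ge\avg_uD_u(c_u,c_u')$. Hence $\E\Gamma_v\ge\sum_a\Pr(c_v=a)^2I_v(a)$, and \eqref{eq:col} gives $I_t\le(Q\avg_v\E\Gamma_v)^{1/2}$. The distance terms in $\sum_{t<T}\avg_v\E\Gamma_v$ telescope, so this sum is at most $1+2\cE$. Therefore
\begin{equation}\label{eq:I}
\sum_{t<T}I_t\le\sqrt{QT(1+2\cE)}.
\end{equation}

\textbf{Step 2: comparison with a Euclidean distance.} For each cell $u$ there is a map $\psi_u$ from contexts to $\mathbb R^Q$ such that
\begin{equation}\label{eq:psi}
\|\psi_u(a)\|^2\le Q,\qquad\|\psi_u(a)-\psi_u(a')\|^2\le Q\,D_u(a,a'),
\end{equation}
and such that every real vector $\lambda$ with $\sum_a\lambda_a=0$ satisfies
\begin{equation}\label{eq:quad}
|\lambda^\top D_u\lambda|\le2Q\,\Big\|\sum_a\lambda_a\psi_u(a)\Big\|^2 .
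\end{equation}
To construct it, take a rooted minimum spanning tree for $D_u$. For an edge $e$, let $l_e$ be its length, and let $\chi_e$ be the indicator of the vertices below it. Put $\psi_u(a)=(\sqrt{l_e}\,\chi_e(a))_e$. Every edge on the tree path from $a$ to $a'$ has length at most $D_u(a,a')\le1$, which gives \eqref{eq:psi}.

Let $\partial_e$ be the vector with entry $1$ at the lower endpoint of $e$, entry $-1$ at the upper endpoint, and zeros elsewhere. Then $\lambda=\sum_e\langle\lambda,\chi_e\rangle\partial_e$. The triangle inequality gives $|\partial_e^\top D_u\partial_{e'}|\le2\min\{l_e,l_{e'}\}\le2\sqrt{l_el_{e'}}$. So $|\lambda^\top D_u\lambda|\le2(\sum_e\sqrt{l_e}\,|\langle\lambda,\chi_e\rangle|)^2$, and Cauchy--Schwarz gives \eqref{eq:quad}.

Now let $U\subseteq U'$ be pixel sets. Let $\rho$ and $\rho'$ be the conditional laws of $c_u$ given $X_U$ and given $X_{U'}$. Then $\err_u(U)=\E\,\rho^\top D_u\rho$, and likewise for $U'$. Since $\E[\rho'-\rho\mid X_U]=0$, we have $\err_u(U)-\err_u(U')=-\E(\rho'-\rho)^\top D_u(\rho'-\rho)$. By \eqref{eq:quad},
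\begin{equation}\label{eq:gain}
\err_u(U)-\err_u(U')\le2Q\,\E\big\|\E[\psi_u(c_u)\mid X_{U'}]-\E[\psi_u(c_u)\mid X_U]\big\|^2 .
\end{equation}

\textbf{Step 3: following a random pixel.} Choose a uniform pixel independently of the lists, and let $v_t$ be the cell of depth $t$ that contains it. Put
\[
U(s,t)=S^s\cup S_{v_0}^s\cup\dots\cup S_{v_t}^s,\qquad\theta(s,t)=\E\,\err_{v_t}(U(s,t)).
\]
We must bound the average of $\theta(s,0)$ over $1\le s\le\bar s$. We have $\theta(s,T)=0$, because $U(s,T)$ contains the pixel $v_T$.

For fixed lists and a fixed pixel, define the operator
\[
\mathsf P_{s,t}=\E[\,\cdot\mid X_{U(s,t+1)}]-\E[\,\cdot\mid X_{U(s,t)}].
\]
By \eqref{eq:nest}, $U(s,t)\subseteq U(s,t+1)\subseteq U(s+1,t)$. So for fixed $t$ and varying $s$, these are orthogonal projections onto mutually orthogonal subspaces of $L^2$.

Given the lists and $v_t$, the cell $v_{t+1}$ is a uniform child of $v_t$. Apply \eqref{eq:sub} to conditionally independent copies given $X_{U(s,t)}$, and then apply \eqref{eq:gain}. This yields
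\begin{equation}\label{eq:rec}
\theta(s,t)\le\theta(s,t+1)+2\E e_{v_t}+2Q\,\E\|\mathsf P_{s,t}Y_t\|^2,\qquad Y_t=\psi_{v_{t+1}}(c_{v_{t+1}}).
\end{equation}
For a fixed pixel, write $Y_t=Y_t^{\rm old}+Y_t^{\rm new}$, where $Y_t^{\rm old}=\E[Y_t\mid c_{v_t}]$.

\textbf{Step 4: the new part is paid for once over all orders.} A conditional variance is half the mean squared distance between two conditionally independent copies. Orthogonality and \eqref{eq:psi} therefore give
\begin{equation}\label{eq:new}
\sum_{s}\E\|\mathsf P_{s,t}Y_t^{\rm new}\|^2\le\E\|Y_t^{\rm new}\|^2\le QI_t/2 .
\end{equation}

\textbf{Step 5: one more child says little about the old part.} Fix $s$ and $v=v_t$. Put
\[
\Lambda(U)=\E\sum_a\Pr(c_v=a\mid X_U)^2\in[0,1].
\]
We can write $Y_t^{\rm old}=\sum_a\one\{c_v=a\}\,x_a$ with vectors satisfying $\|x_a\|^2\le Q$. By Cauchy--Schwarz,
\[
\E\|\mathsf P_{s,t}Y_t^{\rm old}\|^2\le Q^2\sum_a\E\big(\mathsf P_{s,t}\one\{c_v=a\}\big)^2=Q^2\,\E\big[\Lambda(U(s,t+1))-\Lambda(U(s,t))\big].
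\]
Condition on all lists other than $A_v^s$. This list enters \eqref{eq:view} only through $S_v^s$, which is contained in $U(s,t)$. Hence
\[
U(s,t)=U^\circ\cup\bigcup_{u\in A_v^s}S_u^s ,
\]
where $U^\circ$ and the sets $S_u^s$ are now fixed. Passing to $U(s,t+1)$ appends one independent uniform child to the list. Let $\Lambda_m$ be the expected value of $\Lambda$ on this union when the list has $m$ independent uniform entries. The expected increase is $\frac1K\sum_{m=1}^K(\Lambda_{m+1}-\Lambda_m)\le1/K$. Thus
\begin{equation}\label{eq:old}
\E\|\mathsf P_{s,t}Y_t^{\rm old}\|^2\le Q^2/K .
\end{equation}

Finally, sum \eqref{eq:rec} over $s$ and $t$. Using $\|x+x'\|^2\le2\|x\|^2+2\|x'\|^2$ with \eqref{eq:new} and \eqref{eq:old}, we get
\[
\sum_{s=1}^{\bar s}\theta(s,0)\le2\bar s\,\cE+2Q^2\sum_{t<T}I_t+4Q^3\bar sT/K .
\]
Divide by $\bar s$ and use \eqref{eq:I}.\qed

\subsection{Proof of Corollary~\ref{cor:learn}}\label{app:learn}

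Put $\gamma'=\gamma/20$, and let $H_j$ be the features of level $j$. A latent of level $i$ affects at most a fraction $(6r+1)^24^{-i}$ of the pixels. The Efron--Stein inequality gives $\E\Var(F(X)\mid H_j)\le(6r+1)^44^{-j}$ for Lipschitz $F$. By \eqref{eq:label}, for a level $j$ depending only on $r,\delta,\gamma$, resampling the image given $H_j$ and applying $f$ predicts $y$ with error at most $\beta+\gamma'$. So some deterministic function $\kappa(H_j)$ does too.

Draw the partition from Theorem~\ref{thm:red} with a sufficiently small error. By \eqref{eq:label}, with probability at least $1-\gamma/2$, each $X^i$ predicts $y$ with error at most $\beta+\gamma_i$, where $\avg_i\gamma_i\le\gamma'$. It then predicts $\kappa(H_j)$ with error at most $2\beta+\gamma_i+\gamma'$.

By the locality in Appendix~\ref{app:dec}, the joint law of $(H_j,X^i)$ involves only $O(d^\eps L)$ functions $\varphi_v$ and latent laws, at positions known to the learner. Round these laws to probability vectors with entries that are multiples of $1/d$. This changes the joint law by $o(1)$ in total variation. Let $\mathcal H_i$ contain one Bayes predictor of $\kappa(H_j)$ from $X^i$ for each rounded model and each function $\kappa$. Then $\ln|\mathcal H_i|=O(d^\eps L^2)$, and some member predicts $y$ with error at most $3\beta+\gamma_i+2\gamma'+o(1)$.

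Minimize the empirical error over each $\mathcal H_i$, using the same examples for all $i$. By Hoeffding's inequality and a union bound, $O(d^\eps L^2)$ examples make all excess errors at most $\gamma'$ with probability at least $1-\gamma/2$. Let $f^i$ round its input and apply the chosen predictor, and take $\sigma=1/(q\ln d)$. Then $\E[1-\bar p_y(X)]\le3\beta+4\gamma'+o(1)$. By Markov's inequality, $\Pr(\bar p_y(X)<0.6)\le8\beta+\gamma$. Proposition~\ref{prop:cert} with $p=0.6$ gives a radius of at least $\sigma\sqrt k/4\ge d^{1/2-\eps}$.\qed

\subsection{Proof of Theorem~\ref{thm:lim}}\label{app:lim}

\textbf{Part (a).} Put $R=d^{1/M}\sqrt{2\ln N}$. If $\sigma\le d^{1/M}$, the claim follows from \eqref{eq:rs}. So let $\sigma>d^{1/M}$, which is at least $4\sqrt M$ for large $d$. Given $y$, the image consists of $d/M$ independent blocks, each uniform on the strings of $M$ bits with parity $y$. We bound the variance of $p_1(X)$.

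First we compare the two classes. Let $\nu$ be the law of independent uniform bits plus the noise. Relative to $\nu$, a noisy pixel $Z$ whose clean value is $0$ or $1$ has density $1\pm m(Z)$, where $m(Z)=\tanh((1-2Z)/(4\sigma^2))$. We have $\E_\nu m=0$ and $\E_\nu m^2\le(1+4\sigma^2)/(16\sigma^4)\le1/(2\sigma^2)$. A noisy block has density $1\pm\prod_pm(Z_p)$. So the $\chi^2$ divergence of either noisy class from $\nu$ is at most
\[
\big(1+(2\sigma^2)^{-M}\big)^{d/M}-1\le\exp\big((2\sigma)^{-M}\big)-1\le\sigma^{-2}.
\]
The two noisy classes are therefore within total variation distance $1/\sigma$. Hence the two conditional means of $p_1(X)$ differ by at most $1/\sigma$.

Next fix $y$. The squared maximal correlation between a block and its noisy version is at most the largest $\chi^2$ divergence between two of the Gaussians involved, by Cauchy--Schwarz and the convexity of $\chi^2$. This divergence is at most $e^{M/\sigma^2}-1\le2M/\sigma^2$. The maximal correlation of a product of independent pairs is the largest of their maximal correlations \citep{wits}. A function with values in $[0,1]$ has variance at most $1/4$, so $\Var(p_1(X)\mid y)\le M/(2\sigma^2)$. Since $M\ge4$,
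\[
\Var p_1(X)\le\frac{M}{2\sigma^2}+\frac1{4\sigma^2}\le\frac{9M}{16\sigma^2}.
\]

Suppose that the claim fails, and put $\zeta=\Phi(R/\sigma)-1/2$. Then each of the events $p_1(X)\ge1/2+\zeta$ and $p_1(X)\le1/2-\zeta$ has probability at least $3/8$. Hence $\Var p_1(X)\ge9\zeta^2/16$, so $\zeta\le\sqrt M/\sigma\le1/4$. In this range $\Phi^{-1}(1/2+\zeta)\le3\zeta$. It follows that $R\le3\sqrt M$, which is false for large $d$.

\textbf{Part (b).} We use the induction familiar from the Sauer--Shelah lemma. For a cell $v$ of level $j$, let $\mathcal J_v$ be the family of sets $J\subseteq\{j+1,\dots,L\}$ for which the law of $X_{P\cap v}$ depends on $h_v$. We show that $|\mathcal J_v|\le|P\cap v|$. This is clear for pixels.

Let $u_1,\dots,u_4$ be the subcells of $v$ of level $j+1$, and let $J\in\mathcal J_v$. If $j+1\notin J$, then $J$ belongs to some $\mathcal J_{u_i}$. If $j+1\in J$, then $J\setminus\{j+1\}$ belongs to all four families, because any three of the four bits are jointly independent of $h_v$. Thus
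\[
|\mathcal J_v|\le\Big|\bigcup_i\mathcal J_{u_i}\Big|+\Big|\bigcap_i\mathcal J_{u_i}\Big|\le\sum_i|\mathcal J_{u_i}|\le|P\cap v| .
\]
At level $0$ this is the claim.\qed

\end{document}
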